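# The Exact Exponent of Data-Independent Bucketing for Similar Columns of Arbitrary Density

Claude

*Autonomous unpublished manuscript*

## Abstract

To find similar columns of a 0/1 matrix without a support requirement, Cohen et al. hash bands of Min-Hash values into tables, and tune the number of tables to a histogram of the pairwise similarities. We ask how many tables are needed when any other hashing method is allowed. For every fixed similarity threshold and every fixed set of histogram bins below it, we determine the exponent of the answer. The result concerns schemes that are drawn without looking at the matrix, may treat the two columns of a pair differently, and pay for each report of a false positive. The lower bound assumes that the number of rows is superlogarithmic in the number of columns. In this model the optimal exponent is always smaller than that of Min-Hash banding, is sometimes less than 3/4 of it, and is never less than 3/5 of it.

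## 1 Introduction

Consider a 0/1 matrix with $n$ rows and $m$ nonzero columns, and identify each column with the set of rows in which it has a 1. The *similarity* of two columns is $S(A,B)=|A\cap B|/|A\cup B|$. Cohen et al. [5] studied how to list the pairs of similarity at least $s^*$ when no column may be discarded for low support. Their Min-LSH scheme combines Min-Hashing [3] with locality-sensitive hashing [8]. It builds $l$ tables, each keyed on $r$ Min-Hash values, so that a pair of similarity $s$ becomes a candidate with probability $1-(1-s^r)^l$. Given a histogram of the similarities and a budget of errors, they solve a small program for the cheapest $r$ and $l$.

That program searches a two-parameter family of schemes. Our aim is to solve its analogue over all bucketing schemes, up to lower-order terms in the exponent.

Two features make this difficult. Without support pruning, the columns of a similar pair may have different densities. Also, the pairs to be rejected are correlated: two sparse columns of similarity $0.05$ overlap far more than independent columns would.

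The tight bounds that we know of avoid one feature or the other. O'Donnell, Wu, and Zhou [11] showed that Min-Hashing is optimal in the limit where the similarities to be accepted and rejected both tend to 1. Christiani and Pagh [4] improved on Min-Hashing for sets of equal size, and proved a matching lower bound for that case. Both lower bounds use the nonnegative Fourier weights of a single function, which are not available when the two sets come from different distributions. Dubiner [7] analyzed general bucketing when the rejected pairs are independent. The closest work is that of Ahle and Knudsen [1], whose *supermajority* filters handle all set sizes. Their lower bounds concern independent rejected pairs or equal sizes.

We prove a tight lower bound with both features present, and for all bins of a histogram at once. It shows that equal densities are not always the hardest case. The true exponent can be nearly twice the equal-density exponent of [4].

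## 2 Summary of Results

We allow a bucket to have two sides, as in asymmetric hashing [1, 12].

**Definition 1** *A* bucket *is a pair $(\mathcal A,\mathcal B)$ of families of nonempty subsets of $\{1,\dots,n\}$, called its left and right sides. It* reports *$(A,B)$ if $A\in\mathcal A$ and $B\in\mathcal B$. A* scheme *is a random finite list of buckets, and $R(A,B)$ is the number of them that report $(A,B)$. The* load *is the least $l$ such that every column lies, in expectation, in at most $l$ left sides and at most $l$ right sides.*

Any $l$ hash tables, however dependent, form a scheme of load at most $l$ with $\mathcal A=\mathcal B$ in each bucket. We do not restrict the cost of computing the keys.

Fix $s^*\in(0,1)$, bins $s_1,\dots,s_q\in(0,s^*)$, and numbers $\gamma_1,\dots,\gamma_q>0$. Let $l(m,n)$ be the infimum of the loads of schemes that satisfy

- $\Pr[R(A,B)\ge1]\ge1/2$ whenever $S(A,B)\ge s^*$, and
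- $\mathbb E\,R(A,B)\le m^{-\gamma_i}$ whenever $S(A,B)\le s_i$.

Here $m^{\gamma_i}$ is the number of pairs in bin $i$ divided by the false-positive budget. For independent tables, counting reports instead of distinct candidates changes the second condition by a factor of at most 2. Up to constant factors, it is then the false-positive constraint of [5]. The first condition protects each similar pair individually, and $O(\log m)$ repetitions make the miss probability polynomially small. Tuning Min-LSH gives load $m^{x_{\rm MH}+o(1)}$, where

$$x_{\rm MH}=\max_i\ \gamma_i\,\frac{\ln(1/s^*)}{\ln(s^*/s_i)}.$$

To describe the optimum, rescale a pair of columns so that their sizes $a,b$ satisfy $a+b=2$. Similarity $s$ then corresponds to an intersection of size $c=2s/(1+s)$. Let $c^*$ and $c_i$ correspond to $s^*$ and $s_i$. A *shape* is a pair $(a,b)$ with $a+b=2$ and $a,b\ge c^*$.

Write $D(t\|y)=t\ln(t/y)-t+y$, with $D(0\|y)=y$ and $D(t\|0)=\infty$ for $t>0$. For $t=(t_1,t_2)\in[0,\infty)^2$ put

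$$E_c(t)=\min_{0\le j\le\min(t_1,t_2)}\big[D(j\|c)+D(t_1-j\|a-c)+D(t_2-j\|b-c)\big].\tag{1}$$

This is the large-deviation rate of the event that a sparse sample of the rows meets the two columns in amounts $t_1$ and $t_2$. Call $t$ a *test* if $E_{c^*}(t)<\infty$. Its two *losses* and its *gain* at $c$ are

$$L_1=E_{c^*}(t)-D(t_1\|a),\qquad L_2=E_{c^*}(t)-D(t_2\|b),\qquad G_c=E_c(t)-E_{c^*}(t).$$

A *mixture* is a finite list of tests with positive weights, which need not sum to 1. Its losses and gains are the weighted sums. Define

$$x(a,b)=\inf\{\max(L_1,L_2):\ \text{mixtures with }G_{c_i}\ge\gamma_i\text{ for all }i\},\qquad x^*=\sup_{\text{shapes}}x(a,b).$$

The weights solve a linear program with $q+2$ constraints, so $q+2$ tests suffice and the optimization is finite-dimensional.

**Theorem 1** *Fix $s^*$, the $s_i$, and the $\gamma_i$, and let $m\to\infty$. Then $l(m,n)\le m^{x^*+o(1)}$ for all $n$. If $n/\log m\to\infty$, then $l(m,n)=m^{x^*+o(1)}$.*

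Write $\sigma(s^*,s)$ for $x^*$ when there is a single bin $s$, with $\gamma=1$.

**Theorem 2** *The optimal exponent has the following properties.*

a) *For every threshold and histogram as above, $\frac35x_{\rm MH}\le x^*<x_{\rm MH}$.*

b) *For the single bin $s=1/20$ and all $s^*$ close enough to 1, $x^*<\frac34x_{\rm MH}$.*

c) *For fixed $s^*$ and $s\to0$,*
$$\sigma(s^*,s)=\frac{\ln(1/s^*)}{\ln(1/s)+\ln\ln(1/s)+O(1)}.$$

Theorem 1 also determines the customary exponent of asymmetric hashing. Consider constants $1>p_1>p_2>0$ such that, for every $n$, some random pair of maps has $\Pr[h_1(A)=h_2(B)]$ at least $p_1$ when $S(A,B)\ge s^*$, and at most $p_2$ when $S(A,B)\le s$. Let $\rho^*$ be the infimum of $\ln p_1/\ln p_2$.

**Corollary 1** $\rho^*=\sigma/(1+\sigma)$.

| Setting | Exponent $\rho$ as $s\to0$ |
|---|---|
| Min-Hashing | $\ln(1/s^*)\,/\,\ln(1/s)$ |
| Optimum, equal densities [4] | $\ln\frac{1+s^*}{2s^*}\,/\,(\ln(1/s)+O(1))$ |
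| Optimum, arbitrary densities | $\ln(1/s^*)\,/\,(\ln(1/s)+\ln\ln(1/s)+O(1))$ |

**Figure 1. Exponents for fixed $s^*$. The ratio of the last numerator to the second tends to 2 as $s^*\to1$.**

In Section 3 we turn mixtures into hash tables and bound what one test can gain. The tests are a sparse version of the filters in [1], and our upper bound is an adaptation of that idea. The main new result is the lower bound in Section 4, which shows that no bucket does better than a mixture of tests. Section 5 proves Theorem 2, and Section 6 lists what remains open.

## 3 Counting Schemes

The function $D$ is nonnegative, lower semicontinuous, jointly convex, and homogeneous of degree one. It is therefore subadditive: $D(t+t'\|y+y')\le D(t\|y)+D(t'\|y')$. These properties and (1) give the following.

**Proposition 1** *Losses are nonnegative. The gain $G_c$ is convex in $c\in[0,c^*]$ and vanishes at $c^*$. Expression (1) is jointly lower semicontinuous in $(a,b,c,t)$, whether or not $a+b=2$.*

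We also have $D(t\|y)\ge t\ln u-y(u-1)$ for every $u>0$. Hence, for all $u,v>0$,

$$E_c(t)\ge t_1\ln u+t_2\ln v-c(uv-1)-(a-c)(u-1)-(b-c)(v-1).\tag{2}$$

The test $(0,0)$ has $L_1=b-c^*$, $L_2=a-c^*$, and $G_c=c^*-c$. In particular $x^*$ is finite.

### 3.1 The Count-LSH Scheme

We now prove the upper bound in Theorem 1. The idea is to scatter tokens on the rows and to accept a column when it collects a prescribed number of them.

Fix $x>x^*$. By scaling weights, for all sufficiently small $\eta>0$ every shape has a mixture with $L_1,L_2<x$ and $G_{c_i}\ge\gamma_i+3\eta$ for all $i$. By Proposition 1, the last inequality also holds for $G_c$ throughout $0\le c\le c_i$.

A rescaled similar pair is a point $(a,b,\hat c)$, where $(a,b)$ is a shape and $c^*\le\hat c\le\min(a,b)$. These points form a compact set. Fix one, together with a mixture as above, having tests $t^k$ and weights $\lambda_k$. Put $E=\sum_k\lambda_kE_{c^*}(t^k)$ and $\vartheta=c^*/\hat c$.

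Let $\Delta$ be a small constant and $M$ a large one. A *scale* $z$ is an integer power of $1+\Delta/4$. At scale $z$, column $A$ is *eligible* on the left if $|A|/z$ is within $\Delta$ of $a$. Column $B$ is eligible on the right if $|B|/z$ is within $\Delta$ of $b$.

**A trial at scale $z$:**

1. For each $k$, give each row independent Poisson numbers of *shared*, *left*, and *right* tokens. Their means are $M\lambda_k/z$ times $\vartheta$, $1-\vartheta$, and $1-\vartheta$, respectively.
2. Accept an eligible $A$ on the left if, for every $k$, its rows hold exactly $\lfloor M\lambda_kt_1^k\rfloor$ shared and left tokens in total.
3. Accept an eligible $B$ on the right in the same way, using $t_2^k$ and the shared and right tokens.

Say that a pair is *covered* at scale $z$ if $(|A|,|B|,|A\cap B|)/z$ is within $\Delta$ of $(a,b,\hat c)$ in each coordinate. For sufficiently small $\Delta$ and all sufficiently large $M$, we claim:

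- (i) on either side, a column is accepted with probability at most $e^{-M(E-x)}$;
- (ii) both columns of a covered pair are accepted with probability at least $e^{2-M(E+\eta)}$;
- (iii) both columns of a pair with $S\le s_i$ are accepted with probability at most $e^{-M(E+\gamma_i+2\eta)}$.

To check these, put $(a',b',c')=(|A|,|B|,\vartheta|A\cap B|)/z$. The two counts for test $k$ are $U_0+U_1$ and $U_0+U_2$, where the $U$'s are independent Poisson variables with means $M\lambda_k$ times $c'$, $a'-c'$, and $b'-c'$. By Stirling's formula, a Poisson variable of mean $y$ equals $j$ with probability $e^{-D(j\|y)}\,\Theta((j+1)^{-1/2})$.

Claim (i) follows from $\sum_k\lambda_kD(t_1^k\|a)=E-L_1>E-x$ and its analogue on the right.

For (ii), take $U_0=\lfloor M\lambda_kj_k\rfloor$, where $j_k$ attains (1) at $c^*$, and use continuity of $D$. If $a=c^*$ or $b=c^*$, the corresponding count $U_1$ or $U_2$ is exactly zero, so continuity holds for that term too.

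For (iii), we may assume that both columns are eligible, and then $c'\le(1+\Delta)c_i$. Sum over the polynomially many values of the shared counts. The bound follows from lower semicontinuity, compactness of $[0,c_i]$, and the inequality $G_c\ge\gamma_i+3\eta$ on that interval.

Now run a Poisson number of independent trials, with mean $e^{M(E-x)}$. On each side, the *hash value* of a column is the index of the first trial that accepts it, if there is one. A pair collides if exactly one trial accepts both columns and no other accepts either. By (i) and (ii), a covered pair therefore collides with probability at least $e^{-M(x+\eta)}$. By (iii), a pair with $S\le s_i$ collides with probability at most $e^{-M(x+\gamma_i+2\eta)}$.

We band these values as in Min-LSH. Build $\lceil e^{rM(x+\eta)}\rceil$ independent tables, each keyed on $r=\lceil(\ln m)/M\rceil$ independent hash values. A column with an undefined value is left out of that side of that table. A covered pair is reported with probability at least $1-1/e$. A pair with $S\le s_i$ is reported at most $2m^{-\gamma_i-\eta}$ times in expectation.

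Do this at every scale. Each column is eligible at $O(1)$ scales, and each pair whose rescaled point is within $\Delta/2$ of $(a,b,\hat c)$ is covered at some scale. By compactness, finitely many such constructions, with a common $M$, cover all similar pairs. For large $m$ their union meets both requirements, with load $O(m^{x+\eta})$ uniformly in $n$. Letting $x\to x^*$ and $\eta\to0$ proves the upper bound. ∎

Once the column sizes are known, one pass over the rows computes all hash values. Each uses a constant expected number of counters per column.

### 3.2 The Gain of a Single Test

Next we bound gain in terms of loss by reducing to functions of one variable. Let $0<c<c^*$, and write $\theta=c/c^*=e^{-\tau}$. With $d(p)=D(p\|\theta)+D(1-p\|1-\theta)$, define for $t\ge0$ and $0<\beta<1$

$$I(t)=\min_{0\le p\le1}\big[t\,d(p)+D((1-p)t\|1-\theta)\big],$$

$$C_\beta(t)=\min_{v\ge0}\big[\beta D(v\|t)+(1-\beta)D(v\|1)\big]=\beta t+1-\beta-t^\beta.$$

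**Lemma 1** *Suppose $I/K\le C_\beta$ and $I/K'\le C_{1-\beta}$, where $K,K'\in(0,\infty]$. Then every test, and hence every mixture, satisfies*
$$(1-\beta)L_1+\beta L_2\ \ge\ G_c\left(\frac{\ln(b/c^*)}{K}+\frac{\ln(a/c^*)}{K'}\right).$$

**Proof:** Let $j$ attain (1) at $c^*$. Put
$$P_2=D(t_2-j\|b-c^*),\qquad P_2'=D(j\|c^*)+P_2-D(t_2\|b),$$
and define $P_1,P_1'$ likewise from $t_1$ and $a$. Then $L_1=P_2+P_1'$ and $L_2=P_2'+P_1$. By symmetry it suffices to prove
$$(1-\beta)P_2+\beta P_2'\ge G_c\ln(b/c^*)/K.\tag{3}$$

Both sides vanish if $b=c^*$. Otherwise put $v=(t_2-j)/(b-c^*)$ and $T=T(y)=j+(y-c^*)v$ for $c^*\le y\le b$. The derivative of $D(T(y)\|y)$ is $D(v\|1)-D(v\|T/y)$. Thus $P_2=\int_{c^*}^bD(v\|1)\,dy$ and $P_2'=\int_{c^*}^bD(v\|T/y)\,dy$. The left side of (3) is therefore at least $\int_{c^*}^bC_\beta(T/y)\,dy$.

It remains to show that $G_c\le yI(T/y)$ for every $y$, since the integrand is then at least $G_c/(Ky)$. For $p\in[0,1]$, use $pj$ in place of $j$ in the expression for $E_c(t)$. Subadditivity gives

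$$\begin{aligned}E_c(t)\le{}&D(pj\|\theta c^*)+D((1-p)j\|(1-\theta)c^*)+P_1\\&+D(p(T-j)\|\theta(y-c^*))+D((1-p)T\|(1-\theta)y)+D(t_2-T\|b-y).\end{aligned}$$

We use the identity $D(pu\|\theta u')+D((1-p)u\|(1-\theta)u')=D(u\|u')+u\,d(p)$. It shows that the first two terms sum to $D(j\|c^*)+j\,d(p)$, and that the fourth is at most $D(T-j\|y-c^*)+(T-j)d(p)$. Also $D(T-j\|y-c^*)+D(t_2-T\|b-y)=P_2$. Hence
$$G_c\le T\,d(p)+D((1-p)T\|(1-\theta)y),$$
and the minimum of the right side over $p$ is $yI(T/y)$. ∎

**Lemma 2** *The inequality $I\le KC_\beta$ holds in each of these cases:*

a) *$\beta=1/2$ and $K=2\tau$;*

b) *$\beta=2/3$ and $K=\frac32\ln(2e^\tau-1)$;*

c) *$\tau$ is sufficiently large, $K=\tau+\ln\tau+2$, and $\beta=(\tau+1)/K$.*

**Proof:** For $t>0$, let $u>0$ solve $t=\theta u^2+(1-\theta)u$. Taking $p=\theta u^2/t$ gives
$$I(t)\le\xi t-J,\qquad\text{where }\ \xi=\ln(u^2/t)<\tau,\quad J=(1-\theta)(u-1).$$
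As $t\to0$ this bound tends to $1-\theta=I(0)$. Also $I(1)=0$. So it suffices to treat $t\ne0,1$. Then $J$ has the sign of $\xi\ne0$, and
$$\frac1J=\frac1{e^\xi-1}-\frac1{e^\tau-1}.$$
In particular $J\ge e^\xi-1$.

Put $\alpha=\beta K$ and $\alpha'=(1-\beta)K$. In all three cases $\alpha\ge\tau$, and differentiation gives
$$\max_{t'\ge0}\,[\xi t'-KC_\beta(t')]=\Psi:=\alpha'\big[(1-\xi/\alpha)^{-\alpha/\alpha'}-1\big].$$
It is enough to show $\Psi\le J$. Both have the sign of $\xi$, so this is equivalent to $1/\Psi\ge1/J$.

Let $\psi(\xi)=1/\xi-1/(e^\xi-1)$, extended smoothly to 0. The function
$$-\psi'(\xi)=\frac1{\xi^2}-\frac1{4\sinh^2(\xi/2)}$$
is positive and even. It decreases in $|\xi|$ because $\sinh^3z\ge z^3\cosh z$ for $z\ge0$, as a comparison of Taylor coefficients shows.

In case (a), $1/\Psi=1/\xi-1/\tau$. We need $\psi(\xi)\ge\psi(\tau)$, which holds because $\psi$ decreases.

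In case (b), $1/\Psi=1/\xi+1/(2\alpha-\xi)-2/\alpha$ and $1/(e^\tau-1)=2/(e^\alpha-1)$. We need $\psi(\xi)+1/(2\alpha-\xi)\ge2\psi(\alpha)$. The left side is at least $\psi(\xi)+\psi(2\alpha-\xi)$. This sum is nonincreasing for $\xi\le\alpha$, since $|\xi|\le2\alpha-\xi$, and it equals $2\psi(\alpha)$ at $\xi=\alpha$.

In case (c), $\alpha=\tau+1$ and $\alpha'=\ln\tau+1$. We show $\Psi\le e^\xi-1$, which is equivalent to
$$F(\xi):=\alpha'\ln\big(1+(e^\xi-1)/\alpha'\big)+\alpha\ln(1-\xi/\alpha)\ge0.$$
The derivative $F'$ has the sign of $(1-1/\alpha')(1-e^{-\xi})-\xi/\alpha$. This concave function vanishes at 0 with positive slope. So $F$ decreases to $F(0)=0$, then increases, and changes direction at most once more. It remains to check the endpoint, and for large $\tau$,
$$F(\tau)\ge\alpha'(\tau-\ln\alpha')-(\tau+1)\ln(\tau+1)=\tau-o(\tau)>0.\qquad∎$$

Lemmas 1 and 2(a) show that, for every shape and mixture,
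$$\max(L_1,L_2)\ge G_c\,\frac{\ln(\sqrt{ab}/c^*)}{\tau}.\tag{4}$$
The logarithm is positive, so bounded losses imply bounded gains.

## 4 Arbitrary Bucketing Schemes

We turn to the lower bound in Theorem 1. A bucket that reports many similar pairs defines a distribution on those pairs. We will rematch its left and right columns so that they resemble dissimilar pairs. The bucket reports the rematched pairs as well, and the entropy cost of the rematching bounds its false-positive rate from below.

Passing between functional inequalities and optimal couplings in this way is familiar from forward-reverse Brascamp–Lieb inequalities [9]. We build our coupling one coordinate at a time, in the style of Marton [10]. We condition on the past of one column and the future of the other, a device used by Csiszár and Körner [6].

### 4.1 The Hybrid Coupling

For distributions, write $D(\nu\|\mu)=\sum_zD(\nu(z)\|\mu(z))$, the usual relative entropy. Let $\mu$ and $\mu'$ be distributions on pairs of bits with the same marginals, where $\mu'$ has full support. Let $\nu$ be a distribution on pairs $(X,Y)$ of $N$-bit strings with $D(\nu\|\mu^N)<\infty$. Define

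$$\mathcal L_1(\nu)=D(\nu\|\mu^N)-D(\nu_X\|\mu_X^N),\qquad\mathcal L_2(\nu)=D(\nu\|\mu^N)-D(\nu_Y\|\mu_Y^N),$$

$$\mathcal G(\nu)=\min_\pi D(\pi\|\mu'^N)-D(\nu\|\mu^N),$$

where $\pi$ ranges over couplings of $\nu_X$ and $\nu_Y$. We use the same notation for $N=1$.

**Lemma 3** *Let $V_k=(Y_{<k},X_{>k})$, and let $\nu_k$ be the conditional law of $(X_k,Y_k)$ given $V_k$ under $\nu$. Then*
$$\mathcal L_1(\nu)\ge\sum_k\mathbb E\,\mathcal L_1(\nu_k),\qquad\mathcal L_2(\nu)\ge\sum_k\mathbb E\,\mathcal L_2(\nu_k),\qquad\mathcal G(\nu)\le\sum_k\mathbb E\,\mathcal G(\nu_k).$$

**Proof:** By the chain rule,
$$\mathcal L_1(\nu)=\sum_k\mathbb E\,D\big(\nu(Y_k\mid X,Y_{<k})\,\|\,\mu(\cdot\mid X_k)\big).$$
By convexity, removing $X_{<k}$ from the conditioning cannot increase the $k$th term. What remains is $\mathbb E\,\mathcal L_1(\nu_k)$. For $\mathcal L_2$, reveal $X_N,\dots,X_1$ in that order given $Y$, and remove $Y_{>k}$.

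For each value $v$ of $V_k$, let $\pi_{k,v}$ attain the minimum in $\mathcal G(\nu_k)$. Draw $X$ from $\nu_X$. For $k=1,\dots,N$, put $V_k'=(Y'_{<k},X_{>k})$ and draw $Y_k'$ from $\pi_{k,V_k'}(\cdot\mid X_k)$.

We claim that $(Y'_{\le k},X_{>k})$ has the law that $(Y_{\le k},X_{>k})$ has under $\nu$. This is clear for $k=0$. If it holds for $k-1$, then $(V_k',X_k)$ is distributed as $(V_k,X_k)$. Given $V_k'=v$, the pair $(X_k,Y_k')$ therefore has law $\pi_{k,v}$. The second marginal of $\pi_{k,v}$ is the law of $Y_k$ given $V_k=v$, which proves the claim for $k$.

So the law $\pi$ of $(X,Y')$ couples $\nu_X$ and $\nu_Y$. The chain rule, together with $\mu'_X=\mu_X$, gives
$$D(\pi\|\mu'^N)-D(\nu_X\|\mu_X^N)=\sum_k\mathbb E\,D\big(\pi_{k,V_k'}(\cdot\mid X_k)\,\|\,\mu'(\cdot\mid X_k)\big)=\sum_k\mathbb E\,[\mathcal G(\nu_k)+\mathcal L_1(\nu_k)].$$
The left side is at least $\mathcal G(\nu)+\mathcal L_1(\nu)$. Subtracting the first inequality of the lemma gives the third. ∎

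The laws $\nu_k$ do not depend on $\mu'$. This is what lets us treat all bins together.

### 4.2 A Single Bucket

Fix a shape and $\varepsilon>0$. For $0<c\le c^*$, let $\mathbb P_c$ be the following distribution on pairs of vectors in $\mathbb N^n$. Independently in each row, draw independent Poisson variables $U_0,U_1,U_2$ with means $\varepsilon c$, $\varepsilon(a-c)$, $\varepsilon(b-c)$. The two entries of that row are $U_0+U_1$ and $U_0+U_2$. The marginals do not depend on $c$.

For $f,g:\mathbb N^n\to[0,1]$, applied to the first and second vector respectively, let $Z_c$ be the expectation of $fg$ under $\mathbb P_c$.

**Lemma 4** *Let $c_1',\dots,c_q'\in(0,c^*)$, $\beta\in[0,1]$, and $w_1,\dots,w_q\ge0$, and put $w=\sum_iw_i$. Suppose every test satisfies*
$$\sum_iw_iG_{c_i'}\le(1-\beta)L_1+\beta L_2.\tag{5}$$
*Then for all $n$, $f$, and $g$,*
$$Z_{c^*}^{\,1+w}\le(\mathbb Ef)^{1-\beta}(\mathbb Eg)^\beta\prod_iZ_{c_i'}^{\,w_i}.\tag{6}$$

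**Proof:** We may assume $f,g\ge\delta>0$, since the general case follows by letting $\delta\to0$.

Split each row into $N/n$ slots, and put $h=\varepsilon n/N$. Give each slot an independent pair of bits with law
$$\mu_c(11)=hc,\qquad\mu_c(10)=h(a-c),\qquad\mu_c(01)=h(b-c).$$
Apply $f$ and $g$ to the vectors of sums over the slots of each row. As $N\to\infty$, the law of these vectors tends to $\mathbb P_c$ in total variation. It thus suffices to prove the logarithm of (6) for the slots, with an error that tends to zero.

Let $\nu=fg\,\mu_{c^*}^N/Z_{c^*}$. We use Section 4.1 with $\mu=\mu_{c^*}$, and write $\mathcal G_i$ for $\mathcal G$ when $\mu'=\mu_{c_i'}$. For any coupling $\pi$ of the marginals of $\nu$,
$$\mathbb E_\pi\ln(fg)=\mathbb E_\nu\ln(fg)=\ln Z_{c^*}+D(\nu\|\mu^N).$$
Jensen's inequality gives $\ln Z_{c_i'}\ge\mathbb E_\pi\ln(fg)-D(\pi\|\mu_{c_i'}^N)$ and $\ln\mathbb Ef\ge\mathbb E_\nu\ln f-D(\nu_X\|\mu_X^N)$, and likewise for $g$. Since $f,g\le1$, we obtain
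$$\ln\frac{Z_{c^*}}{Z_{c_i'}}\le\mathcal G_i(\nu),\qquad\mathcal L_1(\nu)\le\ln\frac{\mathbb Ef}{Z_{c^*}},\qquad\mathcal L_2(\nu)\le\ln\frac{\mathbb Eg}{Z_{c^*}}.\tag{7}$$

Consider any value $\omega$ of $\nu_k$. Under $\mu^N$ the pair $(X_k,Y_k)$ is independent of $V_k$, and $\delta^2\le fg\le1$. Hence $\omega\le\delta^{-2}\mu$ pointwise. We may therefore write
$$\omega(11)=hj,\qquad\omega(10)=h(t_1-j),\qquad\omega(01)=h(t_2-j),$$
where $t$ is a test with $t_1,t_2\le2\delta^{-2}$.

For small $h$, the couplings of the marginals of $\omega$ are obtained by varying $j$ over $[0,\min(t_1,t_2)]$. The relative entropy of such a coupling with respect to $\mu_c$ is $h$ times the bracket in (1), plus the term for the outcome $00$. That term is $O(h^2)$, because both probabilities are $1-O(h)$. Similarly $D(\omega_X\|\mu_X)=hD(t_1\|a)+O(h^2)$, and likewise for $Y$. Consequently
$$\mathcal G_i(\omega)\le hG_{c_i'}(t)+O(h^2),\qquad\mathcal L_1(\omega)\ge hL_1(t)-O(h^2),\qquad\mathcal L_2(\omega)\ge hL_2(t)-O(h^2),$$
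with constants independent of $N$, $k$, and $\omega$. By (5) and Lemma 3,
$$\sum_iw_i\mathcal G_i(\nu)\le(1-\beta)\mathcal L_1(\nu)+\beta\mathcal L_2(\nu)+O(Nh^2).$$
Substitute (7), and note that $Nh^2=\varepsilon^2n^2/N\to0$. ∎

### 4.3 From Buckets to Schemes

We now complete the proof of Theorem 1. Let $0<x<x^*$, and fix a shape with $x(a,b)>x$.

**Leaving a margin:** Put $c_i'=(1-\eta/2)c_i$. By convexity and (4), a mixture with both losses at most $x$ has
$$G_{c_i'}\le(1-\eta)G_{c_i}+\eta G_{c_i/2}\le(1-\eta)G_{c_i}+O(\eta).$$
If it had $G_{c_i'}\ge\gamma_i$ for all $i$, scaling its weights would give $x(a,b)\le(1+O(\eta))x$. Fix $\eta>0$ so small that this is impossible.

**Choosing multipliers:** Consider the points $(y_1,y_2,z_1,\dots,z_q)$ for which some mixture, possibly empty, has $L_1\le y_1$, $L_2\le y_2$, and $G_{c_i'}\ge z_i$ for all $i$. They form a convex cone that omits $(x,x,\gamma_1,\dots,\gamma_q)$. So some nonzero linear form $\beta_1y_1+\beta_2y_2-\sum_iw_iz_i$ is nonnegative on the cone and nonpositive at that point.

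The cone is closed under increasing a $y$ or decreasing a $z$, so $\beta_1,\beta_2,w_i\ge0$. The test $(0,0)$ has all gains positive, so $\beta_1+\beta_2>0$. Normalize this sum to 1. Then (5) holds with $\beta=\beta_2$, and $\sum_iw_i\gamma_i\ge x$.

**The hard columns:** Draw two vectors from $\mathbb P_c$, and let $A$ and $B$ be their supports. An empty support lies in no bucket. For one row, consider the ratio of the probability of lying in $A\cap B$ to that of lying in $A\cup B$. For $c=c^*$ it is at least
$$\frac{1-e^{-\varepsilon c^*}}{1-e^{-\varepsilon(2-c^*)}}>\frac{c^*}{2-c^*}=s^*.$$
For $c=c_i'$ it tends to $c_i'/(2-c_i')<s_i$ as $\varepsilon\to0$. Fix a sufficiently small $\varepsilon$. By the Chernoff bound, except with probability $e^{-\Omega(n)}$, the columns are nonempty and have $S\ge s^*$ in the first case and $S\le s_i$ in the second.

**Summing over buckets:** Take a scheme of load $l$ that meets both requirements. We may assume $l\le m^x$. Let $Q_c$ be the expectation of $R(A,B)$ over the scheme and $\mathbb P_c$. Every pair has $\mathbb E\,R(A,B)\le l$, and $n/\log m\to\infty$. So for large $m$,
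$$Q_{c^*}\ge1/3,\qquad Q_{c_i'}\le m^{-\gamma_i}+le^{-\Omega(n)}\le2m^{-\gamma_i}.$$

For each bucket, apply (6) to the indicator functions of its two sides, and take $(1+w)$th roots. The exponents on the right now sum to 1. Sum over the buckets, average over the scheme, and use Hölder's inequality. The expected sums of $\mathbb Ef$ and of $\mathbb Eg$ are at most $l$, so
$$Q_{c^*}^{\,1+w}\le l\prod_iQ_{c_i'}^{\,w_i}.$$
Hence $l=\Omega(m^{\sum_iw_i\gamma_i})=\Omega(m^x)$. Since $x<x^*$ was arbitrary, Theorem 1 follows. ∎

**Proof of Corollary 1:** Banding a family with exponent $\rho$ gives load $m^{\rho/(1-\rho)+o(1)}$. Thus $\rho\ge\sigma/(1+\sigma)$.

Conversely, choose at random one of the finitely many constructions of Section 3.1. Also choose a random residue class of scale exponents, modulo a constant so large that each column is eligible at no more than one chosen scale on each side. Use that scale and $r$ hash values as the key. Columns without a key receive a dummy key, different on the two sides. This gives $p_1=\Omega(e^{-rM(x+\eta)})$ and $p_2=e^{-rM(x+1+2\eta)}$. Let $r\to\infty$, and then let $\eta\to0$ and $x\to\sigma$. ∎

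## 5 Comparison with Min-LSH

This section proves Theorem 2. Write $\Lambda=\ln(1/s^*)$, and for a bin $s$ let $\tau=\ln(c^*/c)$ as before.

Two shapes supply the lower estimates. For equal densities we use (4). For nested columns, $a=c^*$ and $b/c^*=1/s^*$, we use Lemma 1 with $K'=\infty$, together with Lemma 2(b) and (c). This gives
$$\sigma\ge\frac{\ln(1/c^*)}{\tau},\qquad\sigma\ge\frac{2\Lambda}{3\ln(2e^\tau-1)},\qquad\sigma\ge\frac{\Lambda}{\tau+\ln\tau+2},\tag{8}$$
the last for sufficiently large $\tau$.

**Min-LSH is never optimal:** We combine a test for present rows with a test for absent rows, an idea that appears in [1]. Consider the test $(T,T)$ as $T\to\infty$. Taking $j=T$ in (1) and $u=v=\sqrt{T/c}$ in (2) shows that $E_c(T,T)=D(T\|c)+O(\sqrt T)$ for $0<c\le c^*$. With weight $1/T$, its losses tend to $\ln(a/c^*)$ and $\ln(b/c^*)$, and its gain tends to $\tau$.

Add the test $(0,0)$ with weight $1/(2-c^*)$. In the limit,
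$$L_1=\ln\frac a{c^*}+1-\frac a{2-c^*}\le\ln\frac{2-c^*}{c^*}=\Lambda,$$
and likewise $L_2\le\Lambda$. At every bin,
$$G_c=\tau+\frac{c^*-c}{2-c^*}>\tau+\ln\frac{2-c}{2-c^*}=\ln\frac{s^*}s.$$
The margin does not depend on the shape, so $x^*<x_{\rm MH}$.

**The ratio is at least 3/5:** Since $x^*\ge\max_i\gamma_i\sigma(s^*,s_i)$, it suffices to treat one bin with $\gamma=1$. Put $H=\ln(s^*/s)$ and $\kappa=\ln(2/(1+s^*))$. Then $x_{\rm MH}=\Lambda/H$ and $e^\tau=(e^H+s^*)/(1+s^*)$. It follows that $\ln(2e^\tau-1)\le H+\kappa$. If $H\ge9\kappa$, the second bound in (8) gives $\sigma/x_{\rm MH}\ge\frac23\cdot\frac9{10}=\frac35$.

Suppose $H<9\kappa$. The first bound in (8) gives $\sigma/x_{\rm MH}\ge\chi H/\tau$, where
$$\chi=\frac{\ln(1/c^*)}{\Lambda}=\frac12+\frac{\ln\cosh(\Lambda/2)}{\Lambda}.$$
By convexity of $\ln\cosh$, the quantity $\chi$ decreases in $s^*$. The ratio $\tau/H$ is at most 1. It decreases in $s^*$ for fixed $H$, and it increases in $H$ because $\tau$ is convex in $H$ and vanishes at 0. Evaluating at the endpoints gives the following bounds.

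| Range of $s^*$ | $\chi$ at least | $H$ at most | $\tau/H$ at most |
|---|---|---|---|
| $(0,\,0.4]$ | 0.61 | not needed | 1 |
| $[0.4,\,0.6]$ | 0.56 | 3.3 | 0.91 |
| $[0.6,\,1)$ | 0.50 | 2.1 | 0.82 |

In each row $\chi H/\tau>3/5$. This completes part (a).

**The ratio can be below 3/4:** Let $s=1/20$, so that $c=2/21$. Put $v_0=60/\ln61$, for which $D(v_0\|1)=D(v_0\|61)<25.54$. For any shape use the test
$$t_1=61c^*+v_0(a-c^*),\qquad t_2=61c^*+v_0(b-c^*),$$
and bound $E_{c^*}(t)$ by taking $j=61c^*$.

The expression $D(j\|uc^*)+D(t_1-j\|u(a-c^*))-D(t_1\|ua)$ does not depend on $u>0$. Evaluating it at $u=61$ gives
$$L_1\le(a-c^*)D(v_0\|61)+(b-c^*)D(v_0\|1)<25.54\,(2-2c^*)\le25.54\,\Lambda.$$
The same bound holds for $L_2$. By (2) with $u=v=21$, as $s^*\to1$ we have, uniformly over shapes,
$$G_c\ge61\ln\frac{441}{61}-\frac{380}{21}-o(1)>102.5.$$
Hence $x^*/x_{\rm MH}\le25.54\ln20/102.5<0.747$, which proves part (b).

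**Low bins:** Since $\tau=\ln(1/s)+O(1)$, the third bound in (8) is the lower estimate in part (c). For the upper estimate, assume by symmetry that $a\le1\le b$. Implied constants below depend only on $s^*$. Put
$$\Lambda'=\Lambda\Big(1-\frac{\ln\tau}\tau\Big),\qquad y=\Lambda'-\ln\frac a{c^*},\qquad T=\tau e^\tau,\qquad k=ye^\tau.$$
For large $\tau$ we have $\frac12\ln(2-c^*)\le y\le\Lambda$. Use the test $(T,T+k)$. Taking $j=T$ gives
$$E_{c^*}\le D(T\|c^*)+k\ln k+O(k).$$
Convexity gives $D(T+k\|b)\ge D(T\|b)+k\ln(T/b)$. Therefore
$$\frac{L_1}T\le\ln\frac a{c^*}+y+O(1/\tau),\qquad\frac{L_2}T\le\ln\frac b{c^*}-\frac{y\ln\tau}\tau+O(1/\tau).$$
The first bound is $\Lambda'+O(1/\tau)$. The second is also at most $\Lambda'+O(1/\tau)$, because $\ln(b/c^*)\le\Lambda-(a-c^*)/2$ and $y\ge\Lambda'-(a-c^*)/c^*$.

Finally apply (2) with $v=k$ and $u=T/(ck)=O(T)$. It gives $E_c\ge D(T\|c)+k\ln k-O(T)$, so $G_c/T\ge\tau-O(1)$. Thus
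$$\sigma\le\frac{\Lambda'+O(1/\tau)}{\tau-O(1)}=\frac{\Lambda}{\tau+\ln\tau+O(1)},$$
and Theorem 2 is proved. ∎

## 6 Extensions and Further Work

The lower bound applies to ordinary hash tables, but the matching scheme uses two-sided buckets. We do not know whether one-sided tables always attain $x^*$. The constants in Count-LSH come from compactness, so we make no claim about its speed on matrices of practical size. The infimum of $x^*/x_{\rm MH}$ lies between $0.6$ and $0.747$, and finding it is now a question about the explicit function (1).

There are three ways to leave the model. A scheme could inspect the matrix before choosing its buckets, as in data-dependent hashing [2]. It could use strongly dependent tables and pay only once for a false positive that is reported many times. Or it could generate candidates without buckets. Theorem 1 shows that, under the per-pair guarantees of Section 2, any exponent below $x^*$ requires a change of this kind.
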